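# Technical Note—A Short Proof of the Transformation Theorem for Decisions Truncated by Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen and Gao (2019) that a decision truncated by a random vector can be replaced by a componentwise decision rule without changing the optimal value. As in their theorem, the ordering cost is increasing and the cost of the truncated decision is componentwise convex. The random components are either independent or positively dependent. In the dependent case, the latter cost is also supermodular and the rules are increasing. The proof is a cyclic exchange argument that covers real and integer decisions and extended-valued costs. It requires the objective functions to be well defined, but it does not use the original lower semicontinuity and growth assumption.

**Keywords:** stochastic optimization • random capacity • positive dependence • rearrangement inequality

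## 1. Introduction

This note concerns the problem

$$\tau^*=\inf_{u\in\mathcal F^n}\; l(u)+E[f(u\wedge\Xi)], \tag{1}$$

in which a firm orders $u$, faces random capacities $\Xi$, and receives $u\wedge\Xi$. Truncation can destroy convexity. Chen et al. (2018) restored it, for independent capacities and $l=0$, by treating the received quantity as a decision rule. Theorem 1 of Chen and Gao (2019), the main theorem of that paper, extends this transformation to increasing $l$ and, for supermodular $f$, to positively dependent capacities. Feng et al. (2019) independently studied the case $l=0$. In related work on reinsurance, Cai and Wei (2012) used the convex order to show that truncation is the optimal way to retain positively dependent risks.

The proof of Chen and Gao (2019) works with optimal solutions. It invokes lower semicontinuity and a growth condition to obtain minimizers of the original, transformed, and auxiliary problems, and it treats $n=1$ before general $n$. We use no minimizers, derivatives, or matching of means. If no truncation were as good as a given rule, we could pass the values of the rule around a cycle of outcomes and raise the total cost. Under the assumptions of the theorem, the rearrangement inequality forbids this. The independent and dependent cases differ only in the reason that inequality holds.

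The ingredients have precedents. Replacing one component at a time follows Chen et al. (2018) and Chen and Gao (2019). The rearrangement inequality goes back to Lorentz (1953), and its cyclic form is the cyclical monotonicity of Rockafellar (1966) and Rochet (1987). Following objections until they close a cycle is the device of Varian (1974) in fair division. That a constant can be the best monotone rule is known in contract theory (Guesnerie and Laffont 1984). We are not aware of an earlier use of the cycle argument for problem (1).

Throughout, $\mathcal F$ is $\mathbb R$ or $\mathbb Z$, and $\bar{\mathbb R}=\mathbb R\cup\{+\infty\}$. The functions $l$ and $f$ map $\mathcal F^n$ to $\bar{\mathbb R}$, and $\Xi$ has support $\mathcal X=\prod_j\mathcal X_j\subseteq\mathcal F^n$. The function $f$, the sets $\mathcal X_j$, and all decision rules are Borel measurable. Monotonicity is weak, $\wedge$ and $\vee$ act componentwise, and $x^\pm=(\pm x)\vee 0$. A function $\phi$ on $\mathcal F$ is convex if $\phi(\lambda x+(1-\lambda)y)\le\lambda\phi(x)+(1-\lambda)\phi(y)$ whenever $0<\lambda<1$ and all three points lie in $\mathcal F$. On $\mathbb Z$ this is discrete convexity. The function $f$ is supermodular if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$ for all $x,y$.

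## 2. Transformation Technique

We first recall the dependence condition.

**Definition 1.** The components of $\Xi$ are *positively dependent* if, for each $j$, the conditional laws of $\Xi_{-j}=(\Xi_i)_{i\ne j}$ given $\Xi_j=t$ are stochastically increasing in $t\in\mathcal X_j$. That is, $E[h(\Xi_{-j})\mid\Xi_j=t]$ is increasing in $t$ for every bounded increasing Borel function $h$.

We use the standard coupling form of this order (Strassen 1965, Kamae et al. 1977): *if $\mu_0,\dots,\mu_N$ is a stochastically increasing sequence of laws on $\mathbb R^m$, then there are random vectors $Z_0\le\dots\le Z_N$ on one probability space with these laws.*

The transformed problem optimizes over $u\in\mathcal F^n$ and a rule $v$:

$$\begin{aligned}\inf\;& l(u)+E[f(v(\Xi))]\\ \text{s.t. }& v(\xi)=(v_1(\xi_1),\dots,v_n(\xi_n))\in\mathcal F^n,\\ & v(\xi)\le u\wedge\xi\quad\forall\xi\in\mathcal X.\end{aligned}\tag{2}$$

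In the dependent case it has the additional constraint

$$v_j\text{ is increasing for every }j. \tag{3}$$

**Theorem 1.** *Let $f$ be componentwise convex and $l$ increasing. In each part, suppose that the objective of the transformed problem is well defined at every feasible point.*

(i) *If $\Xi$ has independent components, then problem (2) has optimal value $\tau^*$.*

(ii) *If $\Xi$ has positively dependent components and $f$ is supermodular, then problem (2) with constraint (3) has optimal value $\tau^*$.*

"Well defined" means only that neither the expectation nor the sum has the form $\infty-\infty$. The values $+\infty$ and $-\infty$ are both allowed. The original statement presupposes this when it takes the infimum. Theorem 1 is thus Theorem 1 of Chen and Gao (2019) without their assumption (T1.a), that the objective of (1) is lower semicontinuous and tends to $+\infty$ as $|u|\to\infty$.

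### Replacing One Component

Assume the hypotheses of either part, and fix a feasible pair $(u,v)$ and an index $j$. Put

$$X=\Xi_j,\qquad w=v_j,\qquad Y=(v_i(\Xi_i))_{i\ne j},$$

and write $f(x,y)$ with the $j$th argument first. Call $c\in\mathcal F$ a *cap* if $c\le u_j$. Every value of $w$ is a cap. We compare

$$\gamma=E[f(w(X),Y)]\qquad\text{and}\qquad\kappa=\inf_{\text{caps }c}E[f(c\wedge X,Y)].$$

Let $Y_t$ have the conditional law of $Y$ given $X=t$. In part (i), take $Y_t=Y$. In part (ii), use the laws in Definition 1, ignoring the null set of $t$ for which they are not carried by $\prod_{i\ne j}\mathcal X_i$. The loss from receiving $x$ in place of $w(t)$ at outcome $t$ is

$$D_t(x)=E[f(x,Y_t)-f(w(t),Y_t)].$$

We say that $D_t(x)$ *exists* if $f(w(t),Y_t)$ is almost surely finite and the difference has an integrable negative part. Then $D_t(x)\in\bar{\mathbb R}$ and $D_t(w(t))=0$. The function $D_t$ is convex on any interval of $\mathcal F$ on which it exists.

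The first lemma says that passing the values of $w$ around a cycle cannot raise the total cost. All proofs are in the appendix.

**Lemma 1.** *For any $t_0,\dots,t_N\in\mathcal X_j$ for which the terms exist,*

$$D_{t_0}(w(t_N))+\sum_{k=1}^N D_{t_k}(w(t_{k-1}))\le 0.$$

The idea is easiest to see when $\mathcal X$ is finite and $f$ is real valued. Say that $t$ *objects* to $c$ if $D_t(c\wedge t)>0$. Since $c\wedge t$ lies between $w(t)$ and $c$, convexity then gives $D_t(c)>0$. Suppose that every value of $w$ meets an objection. Then some $t_1$ objects to $w(t_0)$, some $t_2$ objects to $w(t_1)$, and so on. Eventually an outcome repeats, and the resulting cycle violates Lemma 1. Hence some cap meets no objection, and $\kappa\le\gamma$.

For a general support, outcomes need not repeat. We instead close the cycle after many steps by giving the last value to $t_0$, which works if $D_{t_0}$ is bounded below. The next lemma supplies this bound and the existence of the losses. It is immediate when $\mathcal X$ is finite or $f$ is bounded below.

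**Lemma 2.** *Suppose that $\gamma<\kappa$. There is a Borel set $T\subseteq\mathcal X_j$ with $\Pr(X\in T)=1$ such that, with $A=\{t\in T:w(t)<t\}$:*

(a) *$D_t(c)$ exists for every $t\in T$ and cap $c$ such that $t\in A$ or $c\le w(t)$;*

(b) *for some $t_0\in A$, the function $D_{t_0}$ is bounded below on the caps $c\ge\inf_A w$.*

The cycle argument now gives the replacement step. Theorem 1 follows by applying it $n$ times.

**Lemma 3.** $\kappa\le\gamma$.

We close with an example showing that a convention for $\infty-\infty$ cannot substitute for a well-defined objective. Let $Z$ be standard Cauchy and let $W$ be an independent standard normal variable. Set $\psi(z)=z$ for $z\ge0$ and $\psi(z)=-\log(1-z)$ for $z<0$. The vector $\Xi=(\psi(Z),Z+W)$ has support $\mathbb R^2$. It is positively dependent because both families of conditional densities have monotone likelihood ratios.

Take $l=0$ and $f(x)=x_1-x_2$. The objective of (1) is identically $+\infty$, so (T1.a) holds. Yet $u=0$, $v_1(\xi_1)=\psi^{-1}(\xi_1)\wedge0$, and $v_2(\xi_2)=\xi_2\wedge0$ are feasible for (2) and (3), and $|f(v(\Xi))|\le|W|$. The two optimal values therefore differ, whatever values are assigned to rules whose cost has no expectation.

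## Appendix. Proofs of the Lemmas and the Theorem

**Proof of Lemma 1.** We realize $Y_{t_0},\dots,Y_{t_N}$ on one probability space so that, for every permutation $\sigma$,

$$\sum_k f(w(t_{\sigma(k)}),Y_{t_k})\le\sum_k f(w(t_k),Y_{t_k})\quad\text{almost surely.}\tag{4}$$

In part (i), all $Y_{t_k}$ equal $Y$, and (4) is an equality.

In part (ii), relabel the outcomes in increasing order. By the coupling and (3), both $w(t_k)$ and $Y_{t_k}$ can be taken increasing in $k$. If $\sigma(k)>\sigma(k+1)$, exchanging these two entries does not decrease the left side, by supermodularity. Finitely many such exchanges turn $\sigma$ into the identity, which proves (4).

Apply (4) to the cyclic shift in the statement, subtract the almost surely finite right side, and take expectations. ∎

**Proof of Lemma 2.** Since $\gamma<+\infty$ and $\kappa>-\infty$, the variable $f(w(X),Y)^+$ is integrable, and so is $f(c\wedge X,Y)^-$ for every cap $c$. Let $T$ consist of the $t$ for which $f(w(t),Y_t)^+$ and all $f(q\wedge t,Y_t)^-$, with $q$ a rational cap, are integrable. For each integer $b$ such that $\{t\in A:w(t)<b\}$ has probability zero, delete that set from $T$. Then $\Pr(X\in T)=1$. Also $A\ne\emptyset$, since otherwise $w(X)=X=u_j\wedge X$ almost surely and $\kappa\le\gamma$.

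(a) We may assume $c\ne w(t)$. There is a rational cap $q\le t$ of the form $q=\lambda c+(1-\lambda)w(t)$ with $0<\lambda\le1$. (On $\mathbb Z$, take the neighbor of $w(t)$ in the direction of $c$.) By convexity,

$$\lambda\,[f(c,Y_t)-f(w(t),Y_t)]\ge f(q,Y_t)-f(w(t),Y_t),$$

and the right side has an integrable negative part.

(b) Suppose that (b) fails. We construct a feasible rule whose cost has no expectation.

A convex $\bar{\mathbb R}$-valued function on an interval of $\mathcal F$ is bounded below on bounded sets. Hence $\inf_A w=-\infty$, and each $D_s$ with $s\in A$ is unbounded below toward $-\infty$. By convexity, each such $D_s$ is increasing and has limit $-\infty$ there. For $s\in A$ and $t\in T$ with $w(s)\le w(t)$, Lemma 1 gives

$$D_t(w(s))\le-D_s(w(t))\le0.\tag{5}$$

Put $G_c=E[f(c\wedge X,Y)\mid X]$ and $H=E[f(w(X),Y)^+\mid X]$, so that $G_c\le H+D_X(c\wedge X)$. Fix $b\in\mathbb R$, and let $c\to-\infty$ along a sequence in $w(A)$. On the event $\{X\in A,\ w(X)<b\}$, which has positive probability, $G_c\to-\infty$. On $\{w(X)\ge b\}$, (5) gives $G_c\le H$ once $c\le b$. Fatou's lemma and $E[G_c]\ge\kappa$ therefore yield

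$$E[G_c^-;\,w(X)<b]\to\infty,\qquad E[G_c^+;\,w(X)<b]\ge\kappa+E[G_c^-]-E[H]\to\infty.$$

Start with $b_1>u_j$ and choose $c_1,b_2,c_2,b_3,\dots$ in turn. By these limits and monotone convergence, we can make the caps $c_k$ decrease, make $b_k\downarrow-\infty$, and ensure that both $G_{c_k}^+$ and $G_{c_k}^-$ have integral greater than $1$ over $\{b_{k+1}\le w(X)<b_k\}$.

Define $\tilde w(t)=c_k\wedge t$ when $b_{k+1}\le w(t)<b_k$. This is a feasible replacement for $w$, since it is at most $u_j\wedge t$ and is increasing if $w$ is. Both the positive and the negative part of $f(\tilde w(X),Y)$ have infinite expectation, contrary to the hypothesis of Theorem 1. ∎

**Proof of Lemma 3.** Suppose that $\gamma<\kappa$, and fix $0<\varepsilon<\kappa-\gamma$. Take $T$, $A$, and $t_0$ from Lemma 2, and let $a=\inf_A w$.

Let $c\ge a$ be a cap. Since

$$E[D_X(c\wedge X)]=E[f(c\wedge X,Y)]-\gamma>\varepsilon,$$

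some $t\in T$ has $D_t(c\wedge t)>\varepsilon$. In particular $c\wedge t\ne w(t)$, so $w(t)>c$ or $t\in A$. In either case $w(t)\ge a$ and $D_t(c)$ exists. The point $c\wedge t$ lies between $w(t)$ and $c$, and $D_t(w(t))=0$, so convexity gives $D_t(c)>\varepsilon$.

Starting from $c=w(t_0)$ and repeating, we obtain $t_1,t_2,\dots\in T$ with $w(t_k)\ge a$ and $D_{t_k}(w(t_{k-1}))>\varepsilon$. Lemma 1 gives

$$D_{t_0}(w(t_N))\le-N\varepsilon\qquad\text{for every }N,$$

which contradicts Lemma 2(b). ∎

**Proof of Theorem 1.** For every $u$, the rule $v(\xi)=u\wedge\xi$ is feasible. The transformed value is therefore at most $\tau^*$.

Conversely, take a feasible $(u,v)$ with objective value below $+\infty$, and a real number $K>E[f(v(\Xi))]$. Apply Lemma 3 for $j=1,\dots,n$ in turn. Each step replaces $v_j$ by $\xi_j\mapsto c_j\wedge\xi_j$ for some $c_j\le u_j$, preserves feasibility, and keeps the expected cost below $K$. Since $l$ is increasing, the resulting vector $c\le u$ satisfies

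$$\tau^*\le l(c)+E[f(c\wedge\Xi)]<l(u)+K.$$

Let $K$ decrease to $E[f(v(\Xi))]$, and take the infimum over $(u,v)$. ∎
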